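# A SHORT PROOF OF EXISTENCE, UNIQUENESS AND SPLINE FORM FOR A PENALIZED LIKELIHOOD DENSITY ESTIMATOR UNDER RIGHT-CENSORING

Claude

*Autonomous unpublished manuscript*

*Key Words and Phrases:* Roughness penalty; Good–Gaskins estimator; Censored data; Concavity; Exponential spline.

## ABSTRACT

For a right-censored sample with at least one uncensored observation, an elementary proof is given that the first maximum penalized likelihood estimator (MPLE) of Good and Gaskins exists and is unique, both on the line and, for positive data, on the half-line. Its square root is an exponential spline with knots at the data and with rates that change at the censoring times. If all observations are censored, this estimator does not exist. The same method gives a unique MPLE for the squared-norm penalty on a reproducing kernel Hilbert space of integrable functions, provided that some density in the space has positive likelihood.

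## 1. INTRODUCTION

Good and Gaskins (1971) proposed estimating a density $v$ by maximizing the log likelihood minus a roughness penalty, the first of their penalties being $\alpha\int (v')^2/v$ with $\alpha>0$. For complete samples, De Montricher, Tapia, and Thompson (1975) proved that the maximizer exists and is unique, and that its square root is an exponential spline. Klonias (1982) established consistency and treated the half-line.

The extension to right-censored samples is due to Lubecke and Padgett (1984), cited below as LP. Their argument uses second Fréchet derivatives, existence theorems for concave functionals, a modification of the tail of the maximizer, reflection about zero, and an auxiliary problem solved by representers. A revised version appeared as Lubecke and Padgett (1985). We have not been able to consult its text, and all comparisons here are with the report of June 1984.

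In this paper those steps are replaced by the parallelogram law and one first variation. The proof rests on a choice between two expressions for the survival probability of a density $u^2$,

$$\int_x^\infty u^2\qquad\text{and}\qquad 1-\int_{-\infty}^x u^2 .$$

They agree when $\int u^2=1$. LP use the first. The second is *concave* in $u$, so it turns the problem into a concave one on the ball $\int u^2\le1$. The Euler equation of that problem shows both that the maximizer has mass one and that it is a spline. The line and the half-line are handled together.

Two points in LP need correction. First, the Good–Gaskins estimator exists only if some observation is uncensored. Second, the explicit formula LP (4.10), which has a single exponential rate, is false when some observation is censored. Their spline theorem holds once the rate is allowed to depend on the interval. Both points are proved in Section 4.

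Several of our ingredients are borrowed. Passing to the square root and relaxing to a ball go back to the complete-sample theory cited above, and both are used by LP. Lemma 3.1 is the classical proof of the projection theorem, in a form that amounts to the existence of the proximal point of Moreau (1965). The relaxed problem in effect permits mass at $+\infty$, a device used for censored log-concave densities by Dümbgen, Rufibach, and Schuhmacher (2014). Our contribution is the concave form of the censored problem and the argument that the relaxation loses no mass.

## 2. NOTATION AND PRELIMINARIES

Let $\Omega$ be an interval. The data are pairs $(x_i,d_i)$, $i=1,\dots,n$, with $x_i\in\Omega$. Here $d_i=1$ if the $i$th lifetime equals $x_i$, and $d_i=0$ if it is known only to exceed $x_i$. Ties are allowed, and nothing is assumed about the censoring mechanism. For a penalty $\phi$, the penalized likelihood of $v$ is

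$$L(v)=\prod_{d_i=1}v(x_i)\prod_{d_i=0}[1-V(x_i)]\;e^{-\phi(v)},\qquad V(x)=\int_{\Omega\cap(-\infty,x]}v. \tag{2.1}$$

An MPLE is a maximizer of $L$ among the densities in a given class. We put $\ln 0=-\infty$. With this convention, the logarithm of a nonnegative concave function is concave.

A reproducing kernel Hilbert space (RKHS) is a Hilbert space of functions on which point evaluations are continuous. The norm of $L^2(\Omega)$ is written $\|\cdot\|_2$, and $H^1(\Omega)$ is the space of locally absolutely continuous $u$ with $u,u'\in L^2(\Omega)$. If $u\in H^1(\Omega)$, then $|u|\in H^1(\Omega)$ and $\||u|'\|_2=\|u'\|_2$. If $\Omega$ is unbounded on the right, then also

$$u(x)^2=-2\int_x^\infty uu'\le 2\|u\|_2\|u'\|_2,\qquad x\in\Omega. \tag{2.2}$$

## 3. EXISTENCE AND UNIQUENESS FOR A QUADRATIC PENALTY

The following lemma serves for both this section and the next.

**Lemma 3.1.** Let $C$ be a complete convex subset of a real inner product space, and let $g:C\to[-\infty,\infty)$ be concave and upper semicontinuous. If $J(u)=g(u)-\|u\|^2$ has a finite supremum $M$ on $C$, then $J$ has exactly one maximizer in $C$.

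*Proof:* For $u,v\in C$ with $J(u)$ and $J(v)$ finite, concavity and the parallelogram law give

$$M\ge J\Big(\frac{u+v}{2}\Big)\ge\frac{J(u)+J(v)}{2}+\frac{\|u-v\|^2}{4}.$$

Hence a maximizing sequence is Cauchy, and its limit is a maximizer by upper semicontinuity. The same inequality shows that any two maximizers coincide. ///

**Theorem 3.2.** Let $H\subset L^1(\Omega)$ be a RKHS, and let $\phi(v)=\|v\|^2$. Let $C$ be a closed convex subset of $H$ on which the $n$ data factors in (2.1) are nonnegative, for example the set of densities in a closed convex set $D\subset H$. If $L$ is positive somewhere on $C$, then it has exactly one maximizer in $C$.

*Proof:* Convergence in $H$ implies pointwise convergence, and convergence in $L^1$ implies almost everywhere convergence of a subsequence. So the inclusion $H\to L^1(\Omega)$ has a closed graph and is therefore continuous. It follows that the densities in $D$ form a closed convex set, and that each data factor is a continuous affine function of $v$. Thus, for some constant $K$,

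$$\ln L(v)\le n\ln[K(1+\|v\|)]-\|v\|^2,$$

which is bounded above. Apply Lemma 3.1 with $g$ the sum of the logarithms of the data factors. ///

This is LP's Theorem 3.1, with positivity of $L$ at some point stated as the hypothesis. LP infer it from the presence of a function positive at the data, but the survival factors must be positive as well. If $L$ vanishes on $C$, every point of $C$ is a maximizer.

**Corollary 3.3.** If the data lie in a bounded interval $(a,b)$ and $s\ge1$ is an integer, there is exactly one MPLE in the Sobolev space $H_0^s(a,b)$ for the penalty $\|v^{(s)}\|_2^2$.

*Proof:* This space is a RKHS of integrable functions under the norm $\|v^{(s)}\|_2$, and $L$ is positive at the density proportional to $(t-a)^s(b-t)^s$. ///

## 4. THE FIRST GOOD–GASKINS ESTIMATOR FOR CENSORED DATA

From now on, $\Omega=(a,\infty)$ with $a=-\infty$ or $a=0$, and $\alpha>0$. The first estimator of Good and Gaskins is sought among densities $v=u^2$ with $u\in H^1(\Omega)$, for which the penalty is $4\alpha\|u'\|_2^2$. The problem is therefore:

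$$\begin{aligned}&\text{Maximize }\ L(u^2)=\prod_{d_i=1}u(x_i)^2\prod_{d_i=0}\Big[\int_{x_i}^\infty u^2\Big]\exp(-4\alpha\|u'\|_2^2)\\ &\text{subject to }\ u\in H^1(\Omega),\quad \|u\|_2=1,\quad u(x_i)\ge0\text{ when }d_i=1.\end{aligned}\tag{4.1}$$

For $a=-\infty$ this is problem LP (4.2). For $a=0$ it is problem LP (4.3) without the constraint $u\ge0$, which the solution will satisfy anyway.

**Theorem 4.1.** If at least one observation is uncensored, then problem (4.1) has exactly one solution $u$, and $u>0$ on $\Omega$. Consequently, $u^2$ is the unique MPLE.

*Proof:* Put $S_i(u)=1-\int_a^{x_i}u^2$, and consider

$$J(u)=2\sum_{d_i=1}\ln u(x_i)+\sum_{d_i=0}\ln S_i(u)-4\alpha\|u'\|_2^2$$

on the convex set

$$C=\{u\in H^1(\Omega):\ \|u\|_2\le1,\ u(x_i)\ge0\text{ when }d_i=1\}.$$

The feasible set of (4.1) is the part of $C$ where $\|u\|_2=1$, and there $J(u)=\ln L(u^2)$. So it suffices to show that $J$ has a unique maximizer in $C$, which is positive and satisfies $\|u\|_2=1$.

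*Step 1: The maximizer.* Give $H^1(\Omega)$ the inner product $4\alpha\int u'v'$, which is definite by (2.2). We check the hypotheses of Lemma 3.1, with $g$ the two sums in $J$.

Each $S_i$ is concave and nonnegative on $C$, so $g$ is concave. For $u,v\in C$, inequality (2.2) gives

$$\sup|u-v|^2\le4\|u'-v'\|_2 .$$

Hence a Cauchy sequence $u_m$ in $C$ converges uniformly to some $u$, while $u_m'$ converges in $L^2$, necessarily to $u'$. By Fatou's lemma, $\|u\|_2\le1$ and $\limsup S_i(u_m)\le S_i(u)$. Thus $C$ is complete and $g$ is upper semicontinuous. Finally, $J$ is finite at $e^{-|t|}\in C$. It is bounded above because (2.2) gives, with $k=\sum d_i$,

$$J(u)\le k\ln(2\|u'\|_2)-4\alpha\|u'\|_2^2 .$$

So $J$ has a unique maximizer $u$ in $C$. Since $|u|\in C$ and $J(|u|)=J(u)$, uniqueness gives $u\ge0$.

*Step 2: The Euler equation.* Since $J(u)$ is finite, $u(x_i)>0$ when $d_i=1$, and $S_i(u)>0$ when $d_i=0$. Thus, for every $\eta\in H^1(\Omega)$, the expression defining $J$ is smooth near $u$ on the span of $u$ and $\eta$, with

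$$\tfrac12J'(u)\eta=\sum_{d_i=1}\frac{\eta(x_i)}{u(x_i)}-\sum_{d_i=0}\frac1{S_i(u)}\int_a^{x_i}u\eta-4\alpha\int u'\eta' .$$

If $\int u\eta=0$ and $\|\eta\|_2=\|u\|_2$, then $u\cos\theta+\eta\sin\theta$ lies in $C$ for small $|\theta|$, so $J'(u)\eta=0$. By linearity, there is a real $\lambda$ such that $\tfrac12J'(u)\eta=\lambda\int u\eta$ for all $\eta\in H^1(\Omega)$. That is,

$$4\alpha\int u'\eta'+\int qu\eta=\sum_{d_i=1}\frac{\eta(x_i)}{u(x_i)},\qquad q(t)=\lambda+\sum_{d_i=0,\ x_i>t}\frac1{S_i(u)}. \tag{4.2}$$

The uncensored points divide $\Omega$ into open intervals. On each such interval $I$, equation (4.2) shows that $u$ is continuously differentiable and that, away from the jumps of the step function $q$,

$$4\alpha u''=qu. \tag{4.3}$$

*Step 3: Positivity and mass one.* Suppose that $u$ vanishes at a point of some $I$. Since $u\ge0$, its derivative also vanishes there. Solving (4.3) across the finitely many steps of $q$ gives $u\equiv0$ on $I$. This is impossible, because $I$ has an uncensored endpoint, at which $u>0$. Hence $u>0$ on $\Omega$.

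To the right of all the data, $4\alpha u''=\lambda u$. If $\lambda\le0$, then $u$ is positive and concave on a half-line, hence nondecreasing there, contrary to $u\in L^2$. So $\lambda>0$, and

$$J'(u)u=2\lambda\|u\|_2^2>0 .$$

If $\|u\|_2<1$, then for small $\varepsilon>0$ the function $(1+\varepsilon)u$ would lie in $C$ and give a larger value of $J$. Therefore $\|u\|_2=1$. ///

The form of the estimator can now be read off. Let $t_1<\dots<t_r$ be the distinct values among the $x_i$, and put $t_0=a$ and $t_{r+1}=\infty$. Let $k_j$ be the number of uncensored observations at $t_j$.

**Theorem 4.2.** If at least one observation is uncensored, the solution $u$ of (4.1) is an exponential spline with knots at the data. More precisely, there are constants $\lambda>0$, $A_j$ and $B_j$ such that, on $(t_j,t_{j+1})$ for $j=0,\dots,r$,

$$u(t)=A_je^{\kappa_jt}+B_je^{-\kappa_jt},\qquad 4\alpha\kappa_j^2=\lambda+\sum_{d_i=0,\ x_i>t_j}\Big[\int_{x_i}^\infty u^2\Big]^{-1}. \tag{4.4}$$

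The pieces join continuously, with

$$u'(t_j-)-u'(t_j+)=\frac{k_j}{4\alpha u(t_j)},\qquad j=1,\dots,r,$$

and $u'(0+)=0$ when $a=0$.

*Proof:* Since $\|u\|_2=1$, we have $S_i(u)=\int_{x_i}^\infty u^2$. So on $(t_j,t_{j+1})$ the coefficient $q$ is the positive constant displayed in (4.4), and (4.3) gives the stated form. Now integrate (4.2) by parts on each piece. The integrals cancel by (4.3). Comparing the coefficients of $\eta(t_j)$, and of $\eta(0+)$ when $a=0$, gives the conditions on $u'$. ///

LP state their spline theorem for the even extension $u(|t|)$ of the half-line solution. Since $u'(0+)=0$, this extension is a multiple of $\cosh\kappa_0t$ on $(-t_1,t_1)$. Its only knots are therefore the points $\pm x_i$, as they assert.

We finish with the corrections announced in Section 1.

**Proposition 4.3.** (i) If every observation is censored, then (4.1) has no solution.

(ii) If the sample contains both censored and uncensored observations, the solution is not an exponential spline with one common rate.

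*Proof:* (i) Every feasible $u$ has $\|u'\|_2>0$, so $L(u^2)<1$. Take a feasible $w\ge0$ vanishing outside $[1,2]$, and put $u_c(t)=c^{1/2}w(ct)$. For small $c>0$, this function is feasible and is supported to the right of the data. Hence $L(u_c^2)=\exp(-4\alpha c^2\|w'\|_2^2)$, which tends to $1$ as $c\to0$.

(ii) Since $u>0$, the rate on each piece is determined by $\kappa_j^2=u''/u$. By (4.4), it decreases strictly at every censoring time. ///

The single rate in LP (4.10) arises because their derivative of a survival factor involves the point value $\eta(x_i)$, where an integral of $u\eta$ is required.

## 5. CONCLUSION

When the survival probability is written as one minus the accumulated mass, the censored Good–Gaskins problem becomes concave in the root density. For samples with at least one uncensored value, the parallelogram law then gives existence and uniqueness on the unit ball, and a single Euler equation gives positivity, unit mass and the spline form. Uncensored observations produce the corners of the spline, and censored observations produce its changes of rate. Consistency and computation of the estimator have not been addressed.
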